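\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Dominated Strategies in Uniform Rank-Minimizing Mechanisms with a Refusal Option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This paper determines which reports are dominated under the uniform rank-minimizing mechanism (URM). Okumura (2024) shows that, if assignments can be refused, moving the outside option to the bottom of the true ranking weakly dominates truth-telling, and strictly so under a capacity condition. We replace this comparison by a necessary and sufficient condition for an arbitrary report to be dominated. The condition holds for all capacities, with or without refusal, and whenever a sum of strictly increasing concave rank costs is minimized with uniform tie-breaking. If refusal is free and there are fewer copies than agents, the answer is explicit even without concavity: for an agent with an acceptable object, a report is undominated exactly when it ranks the outside option last and the agent's favorite object above all unacceptable ones. With as many copies as agents, by contrast, deciding whether a report is dominated under the URM is NP-complete.

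\newpage

\section{Introduction}

An authority that allocates school seats or jobs may wish to make the average rank of the assigned objects as small as possible. The uniform rank-minimizing mechanism (hereafter, URM) does so by drawing uniformly from the assignments with the smallest total reported rank. The value of this objective depends on what agents report. A first step toward predicting their reports is to remove those that are dominated.

Okumura (2024, Theorems 1 and 2) shows that the truthful report can be one of them. Suppose that an agent may refuse the assigned object and take the outside option. An outside option demotion strategy (ODS) leaves the acceptable objects in place and ranks the outside option last. Every ODS weakly dominates truth-telling under the URM, and some ODS dominates it strictly under a condition on capacities. These theorems eliminate one report. They do not tell us which other reports are dominated, or which remain.

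We answer these questions. Our analysis covers the mechanisms that minimize a sum of strictly increasing rank costs and break ties uniformly. The URM is the case of linear costs.

Our main result, Theorem 1, assumes concave costs. It rests on a test for whether a change of report is safe. Whenever the change promotes a worse object relative to a better one, we form an explicit set of objects from the two reports and ask whether the other agents are numerous enough to fill it. This test decides weak dominance between any two reports, apart from one borderline configuration. We settle that configuration when all non-null objects have the same capacity. We also show that it never affects which reports are dominated. Hence we obtain a necessary and sufficient condition for a report to be dominated, for arbitrary capacities.

Two further results hold for all strictly increasing costs. Theorem 2 lists all reports that dominate a given report which ranks the agent's favorite object first. It contains Okumura's two theorems, shows that his capacity condition is necessary, and identifies the undominated ODSs. Theorem 3 lists all undominated reports when refusal is free and there are fewer copies than agents. For an agent with an acceptable object, \emph{every} report that declares some object unacceptable is then dominated.

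Finally, Theorem 4 shows that deciding whether a report is dominated under the URM is NP-complete, already when the number of copies equals the number of agents. Thus, unless $\mathrm{P}=\mathrm{NP}$, no efficiently checkable description like that of Theorem 3 covers markets with one more copy.

\subsection*{Related Literature}

The closest study is Okumura (2024), from which we take the model, the notion of dominance, and the question. The profiles in our Lemma 2 build on those in the proof of his Lemma 3, in which objects are filled by agents who rank them first.

Mechanisms that optimize a sum of rank values are studied by Featherstone (2020). He also shows that extending the list of acceptable objects is advantageous for a poorly informed agent who can refuse. Troyan (2024) shows that the URM is not obviously manipulable. That notion compares best and worst cases, whereas dominance compares outcomes at every profile of the other agents. P\'{a}pai (2026) shows that, if the rank of the outside option depends on the report, an agent may need a long list to obtain an object under rank-based mechanisms.

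Methods for finding profitable manipulations are given by Tasnim et al. (2024) and Bando et al. (2025) for rank minimization, and by Ghosal and Paluch (2017) for rank-maximal matchings. Conitzer et al. (2011) prove hardness results for dominating manipulations in voting with partial information. We are not aware of an earlier characterization of the dominated reports of the URM.

Two of our tools are standard. We price an object by the cost that its removal imposes on the other agents, as in Leonard (1983). Our comparison of two reports starts from the increasing-differences argument of Topkis (1978). The new work is to account for the limits that capacities place on these prices and on the probabilities with which ties are resolved.

\section{Model}

There are $n\geq 3$ agents and a set $\mathcal{O}$ of $m\geq 3$ object types. Type $o$ has $q_{o}$ copies. The \textbf{null} type $\varnothing\in\mathcal{O}$ is the outside option and has $q_{\varnothing}\geq n$. Every other type has $1\leq q_{o}<n$. We write $q(S)=\sum_{o\in S}q_{o}$ and call $S\subseteq\mathcal{O}$ \textbf{fillable} if $q(S)<n$. A fillable set never contains $\varnothing$. It is \textbf{maximal} if no proper superset is fillable.

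A \textbf{report} is a strict ranking $p=(p^{1},\ldots,p^{m})$ of $\mathcal{O}$. The \textbf{list} $L(p)$ is the largest fillable set of the form $\{p^{1},\ldots,p^{\ell}\}$ with $\ell\geq 0$, and the \textbf{fallback} is the next type, $t(p)=p^{\ell+1}$. The rank of the fallback is the number $\bar{k}(p)$ of Okumura (2024); see also Troyan (2024).

Fix \textbf{rank costs} $v=(v_{1},\ldots,v_{m})$ with $v_{1}<\cdots<v_{m}$. They are \textbf{concave} if $v_{k+1}-v_{k}$ is nonincreasing in $k$. We write $p(o)=v_{k}$ when $o=p^{k}$. We abbreviate $\{o:p(o)<\lambda\}$ to $\{p<\lambda\}$, and define $\{p\leq\lambda\}$ likewise.

A \textbf{deterministic assignment} gives each agent one copy of some type, within the capacities. The mechanism $f^{v}$ draws uniformly from the deterministic assignments that minimize the sum of the reported rank costs. The \textbf{URM} is the case $v_{k}=k$. Another concave example is $v_{k}=-(n+1)^{-k}$, which maximizes the number of first choices, then that of second choices, and so on.

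Throughout, we fix an agent $a$ who compares assigned types by a complete and transitive relation $\succeq$. Without refusal, $\succeq$ is the true ranking. Indifferences will allow us to treat refusal in Section 4. One lottery is \textbf{weakly preferred} to another if it gives at least as much probability to every upper set $\{o:o\succeq o^{\prime}\}$.

A report $p$ \textbf{weakly dominates} a report $s$ if, for every profile of the other agents' reports, $a$ weakly prefers the lottery obtained with $p$ to that obtained with $s$. It \textbf{dominates} $s$ if, in addition, $s$ does not weakly dominate $p$. A report is \textbf{dominated} if some report dominates it, and \textbf{undominated} otherwise.

We next describe the lottery of $a$ by means of prices. Fix the reports of the other $n-1$ agents. Among their deterministic assignments that leave a copy of $o$ unused, let $C(o)$ be the minimum total cost and $N(o)\geq 1$ the number of minimizers. A copy of $\varnothing$ is always unused, so $C(\varnothing)$ is their unconstrained minimum. Define the \textbf{price} $c(o)=C(o)-C(\varnothing)\geq 0$. We call $p(o)+c(o)$ the \textbf{score} of $o$ under $p$, and let $D(p)$ be the set of types with the smallest score.

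\begin{lemma}
If $a$ reports $p$, then $a$ receives a type in $D(p)$, with probabilities proportional to $N(o)$. The set $S=\{o:c(o)>0\}$ is fillable. If $o\notin S$, then $N(o)\leq N(\varnothing)$, with equality when $S\cup\{o\}$ is not fillable.
\end{lemma}

All proofs are in the Appendix. The next lemma constructs the prices that we need in order to refute dominance.

\begin{lemma}
Let $S$ be fillable and $\ell=|S|$.
\begin{description}
\item[(i)] For some profile of the other agents, every type in $S$ has price $v_{\ell+1}-v_{1}$, and every $o\notin S$ has $c(o)=0$ and $N(o)=1$.
\item[(ii)] Let $y$ be the first type outside $S$ in a report $p$, and let $x$ precede $y$ in $p$. Put $\gamma=p(y)-p(x)$ and $\kappa=\min\{v_{\ell+1},v_{\ell}+\gamma\}$. For some profile of the other agents, $x$ has price $\gamma$, the other types in $S$ have price $\kappa-v_{1}$, and all remaining types have price $0$. At this profile, $x,y\in D(p)$.
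\end{description}
\end{lemma}

\section{Rank-minimizing Mechanism}

Consider an ordered pair of reports $(p,s)$. We ask whether $p$ weakly dominates $s$. Let
\begin{equation*}
\Delta(o)=s(o)-p(o),
\end{equation*}
which measures how much $o$ is promoted when $s$ is replaced by $p$. The replacement is potentially harmful if $x\succ y$ and $\Delta(x)<\Delta(y)$, because it may move $a$ from $x$ to $y$. Whether harm can occur depends on the set
\begin{equation}
\begin{split}
B(x,y)={}&\{s<s(x)\}\cup\{p<p(y)\}\\
&\cup\{s\leq p(y)+\Delta(x)\}\cup\{p\leq s(x)-\Delta(y)\}.
\end{split}
\label{B}
\end{equation}
We call $(x,y)$ an \textbf{obstruction} for $(p,s)$ if
\begin{equation*}
x\succ y,\qquad\Delta(x)<\Delta(y),\qquad q\left(B(x,y)\right)<n.
\end{equation*}

The inequality $\Delta(x)<\Delta(y)$ leaves three cases, in each of which (\ref{B}) simplifies.
\begin{description}
\item[(A)] $x$ precedes $y$ in $s$, and $y$ precedes $x$ in $p$. Then $B(x,y)=\{s<s(x)\}\cup\{p<p(y)\}$, which contains neither $x$ nor $y$.
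\item[(B)] $x$ precedes $y$ in both reports. Then $B(x,y)=\{s\leq p(y)+\Delta(x)\}\cup\{p<p(y)\}$, which contains $x$ but not $y$.
\item[(C)] $y$ precedes $x$ in both reports. Then $B(x,y)=\{s<s(x)\}\cup\{p\leq s(x)-\Delta(y)\}$, which contains $y$ but not $x$.
\end{description}

An obstruction $(x,y)$ is \textbf{borderline} if $L(p)=L(s)$, this common list is a maximal fillable set, $p^{1}\neq s^{1}$, and $(x,y)=(t(s),t(p))$. There is at most one borderline obstruction. An obstruction is \textbf{regular} if it is not borderline and $B(x,y)$ is neither $\{s\leq s(x)\}$ nor $\{p\leq p(y)\}$. The next three lemmas do not assume concavity unless they say so.

\begin{lemma}
If $(p,s)$ has no obstruction, then $p$ weakly dominates $s$. The same holds if its only obstruction is borderline and $\min\{q_{p^{1}},q_{s^{1}}\}\geq n-q(L(s))$.
\end{lemma}

\begin{lemma}
If $(p,s)$ has a regular obstruction, then $p$ does not weakly dominate $s$. If $v$ is concave, every obstruction that is not borderline is regular.
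\end{lemma}

We say that $p$ \textbf{extends} $s$ if the two reports agree in the first $|L(s)|$ positions and one of the following holds:
\begin{description}
\item[(a)] $L(p)=L(s)$ and $t(p)\succeq t(s)$;
\item[(b)] $L(p)\neq L(s)$, and $o\succeq t(s)$ for all $o\in L(p)\cup\{t(p)\}$.
\end{description}

\begin{lemma}
If $p$ extends $s$, then $p$ weakly dominates $s$.
\end{lemma}

We can now state the main result.

\begin{theorem}
Let $v$ be concave, and let $\succeq$ be arbitrary. The following hold for $f^{v}$, and in particular for the URM.
\begin{description}
\item[(i)] If $(p,s)$ has no obstruction, then $p$ weakly dominates $s$. If it has an obstruction that is not borderline, then $p$ does not weakly dominate $s$.
\item[(ii)] If all non-null types have the same capacity, then $p$ weakly dominates $s$ if and only if every obstruction for $(p,s)$ is borderline.
\item[(iii)] For arbitrary capacities, $s$ is dominated if and only if there is a report $p$ such that $(p,s)$ has no obstruction and $(s,p)$ has one. Every such $p$ dominates $s$.
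\end{description}
\end{theorem}

The definition of weak dominance involves $(m!)^{n-1}$ profiles and a count of optimal assignments at each of them. The test involves fewer than $m^{2}$ sums of capacities. Part (iii) needs no exception for borderline obstructions. The following example shows why part (i) does.

\subsubsection*{Example 1}

Consider the URM with $o_{1}\succ o_{2}\succ o_{3}\succ o_{4}\succ\varnothing$, and let
\begin{equation*}
p=(o_{1},o_{4},o_{3},o_{2},\varnothing),\qquad s=(o_{4},o_{1},o_{2},o_{3},\varnothing).
\end{equation*}
First, let $n=3$ with unit capacities. The only obstruction is $(o_{2},o_{3})$, for which $B(o_{2},o_{3})=\{o_{1},o_{4}\}$. It is borderline, so $p$ weakly dominates $s$ by Theorem 1(ii).

Second, let $n=4$, $q_{o_{1}}=q_{o_{4}}=1$ and $q_{o_{2}}=q_{o_{3}}=2$. The same pair is the only obstruction, and it is again borderline. Let two of the other agents report $(o_{1},o_{4},\varnothing,\ldots)$ and one report $(o_{4},o_{1},\varnothing,\ldots)$. With $p$, agent $a$ receives $o_{1}$ with probability $1/3$ and $o_{3}$ otherwise. With $s$, agent $a$ receives $o_{2}$ with probability $1/2$ and $o_{4}$ otherwise. The upper set $\{o_{1},o_{2}\}$ is more likely under $s$, so $p$ does not weakly dominate $s$.

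\bigskip

For reports that begin with the agent's favorite type, the dominance relation is explicit and concavity is unnecessary.

\begin{theorem}
Let $v$ and the capacities be arbitrary, and suppose that $s^{1}\succ o$ for all $o\neq s^{1}$. Then $p$ weakly dominates $s$ if and only if $p$ extends $s$. Such a report $p$ dominates $s$ if and only if $L(p)\neq L(s)$ or $t(p)\succ t(s)$.
\end{theorem}

\section{Refusal option}

Let $r$ be the true ranking of $a$. The types that precede $\varnothing$ in $r$ are \textbf{acceptable}, and those that follow it are \textbf{unacceptable}. Let $T$ be the set of acceptable types. With the \textbf{refusal option}, $a$ exchanges any unacceptable type for $\varnothing$ at no cost. Thus $\succeq$ agrees with $r$ on $T$, and all types outside $T$ form a single worst indifference class. With this relation, our definitions coincide with Okumura's definitions of dominance with the refusal option. If $T$ is empty, all reports are equivalent. We therefore assume in this section that $T$ is nonempty.

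Theorem 2 gives the following result on truth-telling.

\begin{corollary}
Let $v$ be arbitrary, and suppose that $a$ has the refusal option.
\begin{description}
\item[(i)] If $q(T)\geq n$, then truth-telling is undominated.
\item[(ii)] If $q(T)<n$, then $p$ weakly dominates truth-telling if and only if $p$ begins with $T$ in the true order. Such a report dominates truth-telling if and only if $q(T)+q_{o}<n$ for $o=p^{|T|+1}$. It is itself undominated if and only if $L(p)$ is a maximal fillable set.
\end{description}
\end{corollary}

Every ODS begins with $T$ in the true order. When $q(T)\geq n$, it therefore extends $r$, and Lemma 5 applies. Together with part (ii), this recovers Theorems 1 and 2 of Okumura (2024) for all rank costs. It also gives their converse: truth-telling is dominated only if $q(T)+q_{o}<n$ for some unacceptable $o$.

We now turn to arbitrary reports. The market is \textbf{scarce} if $q(\mathcal{O}\setminus\{\varnothing\})<n$.

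\begin{theorem}
Let $v$ be arbitrary. Suppose that the market is scarce, and that $a$ has the refusal option and at least one acceptable type. Then a report is undominated if and only if it ranks $\varnothing$ last and ranks $r^{1}$ above every unacceptable type.
\end{theorem}

In a scarce market, an agent who has an acceptable type and avoids dominated reports must declare every type acceptable. The designer cannot change this by changing the rank costs, since the set of undominated reports does not depend on them.

\subsubsection*{Example 2}

Let $n=4$, let $o_{1},o_{2},o_{3}$ have one copy each, and let $r=(o_{1},o_{2},\varnothing,o_{3})$. Exactly three of the 24 reports are undominated:
\begin{equation*}
(o_{1},o_{2},o_{3},\varnothing),\qquad(o_{2},o_{1},o_{3},\varnothing),\qquad(o_{1},o_{3},o_{2},\varnothing).
\end{equation*}
Only the first is an ODS. The third ranks an unacceptable type above an acceptable one. If $o_{3}$ is in demand, doing so can make it more costly for the mechanism to deny $o_{1}$ to the agent.

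\bigskip

Theorem 3 covers markets with at most $n-1$ non-null copies. The last result shows what happens with $n$ copies.

\begin{theorem}
Given $n$, the capacities, a true ranking $r$ and a report $s$, it is NP-complete to decide whether $s$ is dominated under the URM with the refusal option. This remains true when there are exactly $n$ non-null types, each has one copy, and all are acceptable.
\end{theorem}

Thus a report $p$ proposed as in Theorem 1(iii) can be checked in polynomial time, but deciding whether one exists is NP-hard. Nothing is refused in the hard instances, so the hardness also holds without the refusal option.

\section{Concluding Remarks}

We have characterized the dominated reports under the URM and, more generally, under uniform minimization of concave rank costs. In scarce markets with free refusal, the problem identified by Okumura (2024) reaches well beyond truth-telling: for an agent with an acceptable type, it affects every report that does not rank the outside option last.

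Okumura (2024) suggests penalizing refusals. As far as dominance of truth-telling is concerned, any positive penalty suffices. A penalty makes every unacceptable type strictly worse than $\varnothing$. Then $t(r)$ is strictly better than every other type outside $L(r)$, and Theorem 2 shows that $r$ is undominated. A manipulation may still be profitable in expectation.

Two questions remain open. First, with unequal capacities, we do not decide every pairwise comparison whose only obstruction is borderline. For concave costs, this does not affect the set of dominated reports. Second, for costs that are not concave, we have Theorems 2 and 3 but no counterpart of Theorem 1(iii).

\section*{References}

\begin{description}
\item Bando, K., Kokubo, N., Matsui, T. 2025. A Polynomial-time Algorithm for Strategic Manipulations in Weight-minimizing Assignment Mechanisms. SSRN 5053175.

\item Conitzer, V., Walsh, T., Xia, L. 2011. Dominating Manipulations in Voting with Partial Information. arXiv:1106.5448.

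\item Darmann, A., D\"{o}cker, J. 2016. Monotone 3-Sat-4 is NP-complete. arXiv:1603.07881.

\item Featherstone, C. 2020. Rank efficiency: Modeling a common policymaker objective. Working paper, University of Pennsylvania.

\item Ghosal, P., Paluch, K. 2017. Manipulation Strategies for the Rank Maximal Matching Problem. arXiv:1710.11462.

\item Gold, E.M. 1978. Complexity of automaton identification from given data. Information and Control 37, 302--320.

\item Leonard, H.B. 1983. Elicitation of honest preferences for the assignment of individuals to positions. Journal of Political Economy 91, 461--479.

\item Okumura, Y. 2024. Strategic Analysis of Fair Rank-Minimizing Mechanisms with Agent Refusal Option. arXiv preprint, first posted August 2024.

\item P\'{a}pai, S. 2026. Singleton-Attainability and Transparent Access in Matching. arXiv:2609.27293.

\item Tasnim, M., Weesie, Y., Ghebreab, S., Baak, M. 2024. Strategic manipulation of preferences in the rank minimization mechanism. Autonomous Agents and Multi-Agent Systems 38(2), 44.

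\item Topkis, D.M. 1978. Minimizing a submodular function on a lattice. Operations Research 26, 305--321.

\item Troyan, P. 2024. (Non-)obvious manipulability of rank-minimizing mechanisms. Journal of Mathematical Economics 113, 103015.
\end{description}

\newpage

\section*{Appendix}

We call a minimum-cost deterministic assignment of the $n-1$ other agents a \textbf{base optimum}. There are $N(\varnothing)$ of them. For $X\subseteq\mathcal{O}$, we write $N(X)=\sum_{o\in X}N(o)$.

\subsection*{Proof of Lemma 1}

The cheapest assignments of all agents that give $o$ to $a$ cost $p(o)+c(o)+C(\varnothing)$, and there are $N(o)$ of them. This proves the first statement.

A type has a positive price exactly when every base optimum uses all its copies. Hence $q(S)\leq n-1$. If $c(o)=0$, then $N(o)$ counts the base optima that leave a copy of $o$ unused, so $N(o)\leq N(\varnothing)$. If also $q(S)+q_{o}\geq n$, then no base optimum can fill $o$ in addition to $S$, and equality holds.

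\subsection*{Proof of Lemma 2}

For each $o\in S$, designate $q_{o}$ of the other agents as its \emph{owners}. This is possible because $q(S)\leq n-1$. Any remaining agents rank $\varnothing$ first. The \emph{designated assignment} gives each owner the type that the owner holds and gives $\varnothing$ to the rest.

(i) Each owner of $o$ ranks $o$ first, then the rest of $S$, and then $\varnothing$. The designated assignment gives everyone a first choice, so it is the unique base optimum. Thus $c(o)=0$ and $N(o)=1$ outside $S$. If a copy of $o\in S$ is unused, some owner receives a type outside $S$, which adds at least $v_{\ell+1}-v_{1}$ to the cost. Moving one owner of $o$ to $\varnothing$ adds exactly this amount.

(ii) The owners of $x$ report $p$. Each owner of $o\in S\setminus\{x\}$ ranks $o$ first, then the rest of $S\setminus\{x\}$, then $x$ in position $\ell$, and then $\varnothing$. Let $\hat{c}$ be the price vector in the statement, and for now compute scores with $\hat{c}$.

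Since $p(y)\leq v_{\ell+1}$ and $p(x)\leq v_{\ell}$, we have $p(y)\leq\kappa$. Under $p$, both $x$ and $y$ have score $p(y)$. The other types in $S$ have scores of at least $\kappa$, and the other types outside $S$ have scores above $p(y)$. So $x$ and $y$ minimize the score under $p$. For an owner of $o\in S\setminus\{x\}$, type $o$ has score $\kappa$ and the rest of $S\setminus\{x\}$ have higher scores. Type $x$ has score $v_{\ell}+\gamma\geq\kappa$, and types outside $S$ have scores of at least $v_{\ell+1}\geq\kappa$. Hence the designated assignment gives every agent a type of minimum score.

Let $W$ be its cost. An assignment of the other agents that uses $k_{o}$ copies of each $o$ has a cost equal to its total score minus $\sum_{o\in S}k_{o}\hat{c}(o)$. This is at least
\begin{equation*}
W+\sum_{o\in S}(q_{o}-k_{o})\hat{c}(o).
\end{equation*}
Therefore $C(\varnothing)=W$ and $c\geq\hat{c}$.

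It remains to attain these bounds. The designated assignment leaves a copy of every type outside $S$ unused. To free a copy of $x$, move one of its owners to $y$, at extra cost $\gamma$. To free a copy of $o\in S\setminus\{x\}$, either move one of its owners to $\varnothing$, or move that owner to $x$ and an owner of $x$ to $y$. The cheaper alternative adds $\kappa-v_{1}$. Thus $c=\hat{c}$.

\subsection*{Proof of Lemma 3}

Fix the other agents' reports, and let $S=\{o:c(o)>0\}$. Let $\lambda$ and $\mu$ be the minimum scores under $s$ and $p$, respectively, and put $\delta=\lambda-\mu$. Then
\begin{equation}
\{s<\lambda\}\cup\{p<\mu\}\subseteq S. \label{inS}
\end{equation}
For $o\in D(s)$ we have $\Delta(o)\leq\delta$, with equality exactly when $o\in D(p)$. For $o\in D(p)$ we have $\Delta(o)\geq\delta$, with equality exactly when $o\in D(s)$.

Fix an upper set $U$, and let $X=D(s)\cap U$ and $Y=D(p)\setminus U$. By Lemma 1, we must show that
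\begin{equation*}
\frac{N(X)}{N(X)+N(D(s)\setminus U)}\leq\frac{N(D(p)\cap U)}{N(D(p)\cap U)+N(Y)}.
\end{equation*}
This is clear if $X$ or $Y$ is empty, so assume that neither is. It suffices to prove
\begin{equation}
N(X)\leq N(D(p)\cap U)\quad\text{and}\quad N(Y)\leq N(D(s)\setminus U). \label{goal}
\end{equation}
The first inequality holds if $X\subseteq D(p)$, and the second holds if $Y\subseteq D(s)$. Note that $x\succ y$, $s(x)\leq\lambda$ and $p(y)\leq\mu$ for all $(x,y)\in X\times Y$.

\begin{claim}
If $x\in X\setminus D(p)$ and $y\in Y\setminus D(s)$, then $(x,y)$ is an obstruction.
\end{claim}

\textbf{Proof.} We have $\Delta(x)<\delta<\Delta(y)$. Hence $p(y)+\Delta(x)<\lambda$ and $s(x)-\Delta(y)<\mu$. By (\ref{B}) and (\ref{inS}), $B(x,y)$ is contained in the fillable set $S$. \textbf{Q.E.D.}

\medskip

First, suppose that $X\times Y$ contains no obstruction. By Claim 1, $X\subseteq D(p)$ or $Y\subseteq D(s)$. If both hold, we are done.

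Suppose that $X\subseteq D(p)$ and that there is $y\in Y\setminus D(s)$. Take any $x\in X$. Then $\Delta(x)=\delta<\Delta(y)$, so $B(x,y)$ is not fillable. By (\ref{inS}), the first, second and fourth sets in (\ref{B}) lie in $S$. The third is $\{s\leq\lambda-c(y)\}$, and it must contain a type $u\notin S$. By (\ref{inS}) again, $c(y)=0$, $s(u)=\lambda$ and $B(x,y)\subseteq S\cup\{u\}$. So $u\in D(s)$, and Lemma 1 gives
\begin{equation*}
N(u)=N(\varnothing)\geq N(y).
\end{equation*}
This argument shows that every $y\in Y\setminus D(s)$ has $p(y)=\mu$, so there is only one such $y$. Moreover, $u\notin D(p)$, since otherwise $p(u)=\mu$ and $u=y\notin D(s)$. As $X\subseteq D(p)$, it follows that $u\notin U$. Hence $D(s)\setminus U$ contains $Y\setminus\{y\}$ and the additional type $u$, which proves (\ref{goal}).

The remaining case is symmetric. If $Y\subseteq D(s)$ and $x\in X\setminus D(p)$, take any $y\in Y$. The fourth set in (\ref{B}) is then $\{p\leq\mu-c(x)\}$, and the other three lie in $S$. We find that $x$ is unique, and that some $u\in D(p)\setminus D(s)$ has $N(u)=N(\varnothing)\geq N(x)$. Since $Y\subseteq D(s)$, we have $u\in U$, and (\ref{goal}) follows.

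Second, suppose that $X\times Y$ contains an obstruction $(x,y)$. By hypothesis, it is borderline and there is no other. Let $L=L(s)=L(p)$ and $\ell=|L|$. By (\ref{inS}) and maximality, $S=L$. Thus $c(x)=c(y)=0$ and $\lambda=\mu=v_{\ell+1}$. In particular, $x\notin D(p)$ and $y\notin D(s)$. Claim 1 now gives
\begin{equation}
X\setminus D(p)=\{x\},\qquad Y\setminus D(s)=\{y\}. \label{single}
\end{equation}

Let $o\in\{p^{1},s^{1}\}$. Since both minimum scores equal $v_{\ell+1}$, we have $c(o)\geq v_{\ell+1}-v_{1}$. Every base optimum fills $L$ and, by maximality, fills no type outside $L$. In a base optimum, move one of the $q_{o}$ agents at $o$ to that agent's highest-ranked type outside $L$. This adds at most $v_{\ell+1}-v_{1}$ to the cost. Therefore $c(o)=v_{\ell+1}-v_{1}$, and the resulting assignment is counted in $N(o)$.

The resulting assignment places exactly $n-q(L)$ agents outside $L$, and the moved agent is one of them. So it arises in at most $n-q(L)$ ways. Consequently,
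\begin{equation*}
N(o)\geq\frac{q_{o}}{n-q(L)}N(\varnothing)\geq N(\varnothing)\geq\max\{N(x),N(y)\}.
\end{equation*}
The prices just computed give $p^{1}\in D(p)\setminus D(s)$ and $s^{1}\in D(s)\setminus D(p)$. By (\ref{single}), $p^{1}\in U$ and $s^{1}\notin U$. Thus $D(p)\cap U$ contains $X\setminus\{x\}$ and the additional type $p^{1}$, while $D(s)\setminus U$ contains $Y\setminus\{y\}$ and the additional type $s^{1}$. This proves (\ref{goal}).

\subsection*{Proof of Lemma 4}

Let $(x,y)$ be an obstruction that is not borderline. Write $B=B(x,y)$, $\ell=|B|$ and $U=\{o:o\succeq x\}$. Say that a profile of the other agents \emph{separates} if $x\in D(s)$, $y\in D(p)$, and at least one of these two sets is a singleton. At such a profile, $U$ is strictly more likely under $s$ than under $p$, so $p$ does not weakly dominate $s$.

\textbf{Case (A).} Since $x,y\notin B$, the obstruction is regular. Apply Lemma 2(i) to $B$. Type $x$ is the first type outside $B$ in $s$, so $s(x)\leq v_{\ell+1}$. Under $s$, every type in $B$ has a score of at least $v_{\ell+1}$, with equality only for $s^{1}$. Thus $D(s)=\{x\}$, unless $\ell\geq 1$ and $B=\{s<s(x)\}$, in which case $D(s)=\{s^{1},x\}$. The same reasoning applies to $p$ and $y$. The profile therefore separates unless
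\begin{equation*}
\ell\geq 1\quad\text{and}\quad B=\{s<s(x)\}=\{p<p(y)\}.
\end{equation*}

Assume these conditions. If $s^{1}=p^{1}$, then $N(x)=N(y)=1$ implies that replacing $s$ by $p$ transfers positive probability from $x$ to $y$ and changes nothing else. So weak dominance fails.

If $s^{1}\neq p^{1}$, then $B$ is not maximal, since otherwise the obstruction would be borderline. Choose $o\notin B$ such that $B\cup\{o\}$ is fillable. If $o\notin\{x,y\}$, then Lemma 2(i) applied to $B\cup\{o\}$ gives $D(s)=\{x\}$ and $D(p)=\{y\}$. If $o=y$, apply Lemma 2(ii) to $B\cup\{y\}$ and $p$, with $y$ and $p^{\ell+2}$ as the two distinguished types. Then $y\in D(p)$, $c(x)=0$, and all types in $B$ have price $v_{\ell+2}-v_{1}$. Since $s(x)=v_{\ell+1}$, we obtain $D(s)=\{x\}$. If $o=x$, exchange $(s,x)$ with $(p,y)$ in this construction. In each case the profile separates.

\textbf{Case (B).} Put $\gamma=p(y)-p(x)>0$ and $\lambda=s(x)+\gamma$. Then $B=\{s\leq\lambda\}\cup\{p<p(y)\}$, and $y$ is the first type outside $B$ in $p$. Since $\{s\leq\lambda\}$ has at most $\ell$ elements, $\lambda<v_{\ell+1}$. As $y\notin B$ and $\{s\leq s(x)\}\subseteq B$, the obstruction is regular exactly when $s(x)<v_{\ell}$.

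Suppose that $v$ is concave, and let $i\leq\ell$ be the rank of $x$ in $p$. Then $\gamma\geq v_{i+1}-v_{i}\geq v_{\ell+1}-v_{\ell}$. Hence $s(x)=\lambda-\gamma<v_{\ell}$, and the obstruction is regular.

For any $v$, a regular obstruction satisfies $\lambda<\min\{v_{\ell+1},v_{\ell}+\gamma\}=\kappa$. Apply Lemma 2(ii) to $B$, $p$, $x$ and $y$. Then $y\in D(p)$. Under $s$, type $x$ has score $\lambda$, the other types in $B$ have scores of at least $\kappa$, and types outside $B$ have scores above $\lambda$. Thus $D(s)=\{x\}$, and the profile separates.

\textbf{Case (C).} Exchanging $(s,x)$ with $(p,y)$ preserves (\ref{B}) and the definition of a separating profile. After this exchange, the argument for Case (B) applies.

\subsection*{Proof of Lemma 5}

Let $L=L(s)$, $\ell=|L|$ and $t=t(s)$. By Lemma 3, it suffices to rule out an obstruction $(x,y)$. The first two sets in (\ref{B}) would be fillable, so $x\in L\cup\{t\}$ and $y\in L(p)\cup\{t(p)\}$. Note that $\Delta=0$ on $L$.

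If $x\in L$, then $\Delta(y)>0$, so $y\notin L$ and $p(y)\geq v_{\ell+1}$. The third set in (\ref{B}) then contains $L\cup\{t\}$, which is not fillable. If $x=t$, then $t\succ y$ excludes condition (b), and condition (a) forces $y\in L$. The fourth set in (\ref{B}) is then $L(p)\cup\{t(p)\}$, which is not fillable either.

\subsection*{Proof of Theorem 1}

Part (i) follows from Lemmas 3 and 4.

For part (ii), consider a borderline obstruction $(x,y)$ with common list $L$. One of $x$ and $y$ is a non-null type outside $L$. By maximality, the common capacity is at least $n-q(L)$. Hence the second statement of Lemma 3 applies if there is no other obstruction. Together with part (i), this proves (ii).

For part (iii), first suppose that $s$ is dominated. Dominance is a strict partial order on a finite set, so some undominated $p$ dominates $s$. By part (i), $(s,p)$ has an obstruction, and any obstruction for $(p,s)$ is borderline.

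Suppose that $(p,s)$ has a borderline obstruction $(x,y)$. Let $p^{\prime}$ be obtained from $p$ by interchanging $x$ and $y$. It has the same list in the same order, and $t(p^{\prime})=x\succ y=t(p)$. By Lemma 5, $p^{\prime}$ weakly dominates $p$. Moreover, $(x,y)$ is an obstruction for $(p,p^{\prime})$, with $B(x,y)=L(p)$. It is not borderline, because $p$ and $p^{\prime}$ have the same first type. So $p^{\prime}$ dominates $p$, a contradiction. Hence $(p,s)$ has no obstruction.

Conversely, suppose that $(p,s)$ has no obstruction and $(s,p)$ has one. Then $p$ weakly dominates $s$. Assume that $s$ also weakly dominates $p$. The two reports then induce the same distribution over indifference classes at every profile. By part (i), the obstruction for $(s,p)$ is borderline, so the reports have a common nonempty list $L$ and $t(p)\succ t(s)$.

When all other agents rank $\varnothing$ first, $a$ receives the reported first choice. Hence $p^{1}\sim s^{1}$. At the profile given by Lemma 2(i) for $L$, the two lotteries have supports $\{p^{1},t(p)\}$ and $\{s^{1},t(s)\}$. Since $p^{1}\sim s^{1}$ and $t(p)\succ t(s)$, these supports do not meet the same indifference classes. This contradiction shows that $p$ dominates $s$.

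\subsection*{Proof of Theorem 2}

We begin with an observation that holds for all reports, all $v$ and all $\succeq$.

\begin{claim}
Suppose that $p$ and $s$ first differ in position $j$, that $\{s^{1},\ldots,s^{j}\}$ is fillable, and that $s^{i}\succ p^{j}$ for some $i<j$. Then $p$ does not weakly dominate $s$.
\end{claim}

\textbf{Proof.} We have $\Delta(s^{i})=0<\Delta(p^{j})$, and Case (B) gives $B(s^{i},p^{j})=\{s^{1},\ldots,s^{j}\}$. The obstruction is regular, because $p^{1}=s^{1}$, $i<j$, and $p^{j}$ is outside this set. Lemma 4 applies. \textbf{Q.E.D.}

\medskip

If $p$ extends $s$, it weakly dominates $s$ by Lemma 5. Conversely, let $p$ weakly dominate $s$, and write $L=L(s)$, $\ell=|L|$ and $t=t(s)$. The profile at which all other agents rank $\varnothing$ first shows that $p^{1}=s^{1}$. In particular, no obstruction is borderline. By Claim 2 with $i=1$, the reports agree in the first $\ell$ positions. Thus $L\subseteq L(p)$. Also $t\notin L(p)$, because $L\cup\{t\}$ is not fillable.

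Suppose that $t\succ y$ for some $y\in(L(p)\cup\{t(p)\})\setminus L$. Then $t$ precedes $y$ in $s$ and follows it in $p$. By Case (A), $B(t,y)\subseteq L(p)$. So $(t,y)$ is a regular obstruction, contrary to Lemma 4. If $L(p)=L$, this proves condition (a).

If $L(p)\neq L$, it remains to exclude $t\succ y$ for $y\in L$. In that case $\Delta(t)<0=\Delta(y)$, and Case (C) gives $B(t,y)=\{p^{1},\ldots,p^{\ell+1}\}\subseteq L(p)$. This set omits $t$, and $y\neq p^{\ell+1}$. So $(t,y)$ is again a regular obstruction, a contradiction. Hence condition (b) holds.

Finally, since $p^{1}=s^{1}$, the equivalence just proved also applies with the reports exchanged. Thus $s$ weakly dominates $p$ exactly when $s$ extends $p$, that is, when $L(p)=L$ and $t\succeq t(p)$. The last statement of the theorem follows.

\subsection*{Proof of Corollary 1}

If $q(T)\geq n$, then $t(r)\in T$, and $t(r)$ is strictly better than every other type outside $L(r)$. A report that extends $r$ must therefore have the same list and fallback. Theorem 2 gives (i).

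Let $q(T)<n$, and let $s$ be any report that begins with $T$ in the true order. Then $T\subseteq L(s)$, and all types outside $L(s)$ are in the worst indifference class. By Theorem 2, $p$ weakly dominates $s$ exactly when the two agree in the first $|L(s)|$ positions. The dominance is strict exactly when, in addition, $L(p)\neq L(s)$. Such a $p$ exists if and only if $L(s)$ is not maximal, which proves the last statement of (ii). The other statements follow by taking $s=r$, for which $L(r)=T$.

\subsection*{Proof of Theorem 3}

For a report $p$, let $p^{\ast}$ be obtained by moving $\varnothing$ to the last position and keeping the order of the other types.

\begin{claim}
With the refusal option, $p^{\ast}$ weakly dominates $p$ for all capacities.
\end{claim}

\textbf{Proof.} The reports agree in the first $|L(p)|$ positions. If $t(p)\neq\varnothing$, they have the same list and fallback. If $t(p)=\varnothing$, every type is at least as good as $t(p)$. In both cases $p^{\ast}$ extends $p$, and Lemma 5 applies. \textbf{Q.E.D.}

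\medskip

In a scarce market, a set is fillable exactly when it omits $\varnothing$. Every fallback is therefore $\varnothing$, and no obstruction is borderline. Let $z=r^{1}$.

First, suppose that a type outside $T$ precedes $z$ in $s$. Let $u$ be the first such type, and obtain $p$ by interchanging $u$ and $z$. Then $\Delta(z)>0>\Delta(u)$, and $\Delta=0$ elsewhere. Since $z$ is the best type and $u$ is in the worst class, $(p,s)$ has no obstruction. On the other hand, $(z,u)$ is a regular obstruction for $(s,p)$. Indeed, it is in Case (A), and its set consists of the types before $u$ in $s$, which all lie in $T$. By Lemmas 3 and 4, $p$ dominates $s$.

Second, suppose that $z$ precedes all types outside $T$ in $s$, but $s^{j}=\varnothing$ with $j<m$. The reports $s$ and $s^{\ast}$ first differ in position $j$. The first $j$ types of $s^{\ast}$ form a fillable set, and $z\succ s^{j}$. By Claim 2, $s$ does not weakly dominate $s^{\ast}$. By Claim 3, $s^{\ast}$ dominates $s$. Hence both conditions of the theorem are necessary.

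Now let $s$ satisfy both conditions, and suppose that $p$ dominates $s$. By Claim 3, we may assume that $p$ ranks $\varnothing$ last. If $p(x)>s(x)$ for some $x\in T$, then $\Delta(x)<0=\Delta(\varnothing)$ and $B(x,\varnothing)=\mathcal{O}\setminus\{\varnothing\}$. This obstruction is regular, because $s(x)<p(x)\leq v_{m-1}$. Lemma 4 therefore implies that $p(x)\leq s(x)$ for all $x\in T$.

Let $z=s^{i}$. The types $s^{1},\ldots,s^{i}$ all lie in $T$, so by induction on the position, $p$ agrees with $s$ in the first $i$ positions. The first position $j$ at which they differ thus satisfies $i<j<m$. Then $\{s^{1},\ldots,s^{j}\}$ is fillable and $z\succ p^{j}$, which contradicts Claim 2.

\subsection*{Proof of Theorem 4}

By Theorem 1(iii), the problem is in NP. For hardness, consider $n$ acceptable non-null types with one copy each, and a report $s$ that ranks $\varnothing$ last. Here $s(o)$ and $p(o)$ are positions. Call $\Delta$ \emph{monotone} if $\Delta(x)\geq\Delta(y)$ for all non-null $x\succ y$.

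\begin{claim}
The report $s$ is dominated if and only if $\Delta$ is monotone for some $p\neq s$ that ranks $\varnothing$ last.
\end{claim}

\textbf{Proof.} By Claim 3, it suffices to consider reports $p$ that rank $\varnothing$ last. No pair $(x,\varnothing)$ is an obstruction, because $B(x,\varnothing)$ contains all $n$ non-null types. If $x\succ y$ are non-null and $\Delta(x)<\Delta(y)$, then $B(x,y)$ omits $\varnothing$ and at least one of $x$ and $y$. So $(x,y)$ is an obstruction. It is not borderline, since two such reports with the same list have the same fallback. By Theorem 1(i), $p$ weakly dominates $s$ exactly when $\Delta$ is monotone. If $-\Delta$ is also monotone, then $\Delta$ is constant on the non-null types. Its sum is zero, so $p=s$. \textbf{Q.E.D.}

\medskip

We reduce from Monotone 3-SAT. This problem asks whether a formula is satisfiable, given that each of its clauses consists of three positive literals or of three negative literals. It is NP-complete (Gold, 1978; see Darmann and D\"{o}cker, 2016, for this form).

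\textbf{Step 1: A labeling problem.} For each occurrence $i$ of a literal, create three \emph{tokens} $\alpha_{i},\beta_{i},\gamma_{i}$. Partition the tokens into \emph{blocks}: each pair $\{\beta_{i},\gamma_{i}\}$ is a block, and the three tokens $\alpha_{i}$ of each clause form a block. Also partition them into the following ordered \emph{chains}:
\begin{itemize}
\item for each variable that occurs, its tokens $\gamma_{i}$, with positive occurrences first;
\item for each positive occurrence $i$, the chain $(\beta_{i},\alpha_{i})$;
\item for each negative occurrence $i$, the chain $(\alpha_{i},\beta_{i})$.
\end{itemize}
Tokens in the same block lie in different chains. Put $\varepsilon(\beta_{i})=1$ for negative occurrences, and $\varepsilon(h)=0$ for all other tokens $h$. A \emph{labeling} $\sigma$ maps each block of size $k$ bijectively to $\{0,\ldots,k-1\}$. It always satisfies $0\leq\sigma+\varepsilon\leq 2$. It is \emph{valid} if $\sigma+\varepsilon$ is nondecreasing along every chain.

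\begin{claim}
The formula is satisfiable if and only if there is a valid labeling.
\end{claim}

\textbf{Proof.} Given a satisfying assignment, let $(\sigma(\beta_{i}),\sigma(\gamma_{i}))$ be $(0,1)$ if the variable of $i$ is true, and $(1,0)$ otherwise. In each clause choose a satisfied occurrence $i$. Give $\alpha_{i}$ the label $0$ if the clause is positive and $2$ if it is negative, and distribute the other two labels arbitrarily. Then $\sigma$ is constant on each variable chain. Also $\sigma(\beta_{i})\leq\sigma(\alpha_{i})$ for positive occurrences, and $\sigma(\alpha_{i})\leq\sigma(\beta_{i})+1$ for negative ones. So $\sigma$ is valid.

Given a valid labeling, declare a variable true if one of its positive occurrences has $\sigma(\gamma_{i})=1$. In a positive clause, the occurrence with $\sigma(\alpha_{i})=0$ has $\sigma(\beta_{i})=0$ and $\sigma(\gamma_{i})=1$, so its variable is true. In a negative clause, the occurrence with $\sigma(\alpha_{i})=2$ has $\sigma(\beta_{i})=1$ and $\sigma(\gamma_{i})=0$. All earlier tokens in its variable chain then have label $0$, so its variable is false. \textbf{Q.E.D.}

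\medskip

\textbf{Step 2: The market.} Number the chains $1,\ldots,J$, and let $j(h)$ be the number of the chain containing $h$. Put
\begin{equation*}
M=3J+2,\qquad e(h)=2M-3j(h)-\varepsilon(h).
\end{equation*}
Then $M<e(h)<2M$, and the values $e(h)$ are distinct within each block. For every labeling $\sigma$,
\begin{equation}
e(h)-\sigma(h)=2M-3j(h)-\left(\sigma(h)+\varepsilon(h)\right)\in[M,2M]. \label{shift}
\end{equation}
Fix any labeling $\tau$, valid or not. The non-null types are the tokens, a \emph{partner} $h^{\prime}$ for each token $h$, six types $g_{1},g_{2},g_{3},b_{1},b_{2},b_{3}$, and a number of \emph{fillers}.

Let $G$ be the number of blocks plus two, and let $n=5MG$. The report $s$ contains $G$ \emph{clusters}. \emph{Offset} $d$ in cluster $k$ means position $2+5M(k-1)+d$.
\begin{itemize}
\item The first cluster has $b_{3},b_{2},g_{1}$ at offsets $0,M,2M$.
\item The last cluster has $b_{1},g_{2},g_{3}$ at offsets $0,M,2M$.
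\item Each block has its own intermediate cluster. Each of its tokens $h$ is at offset $e(h)$, and $h^{\prime}$ is at offset $\tau(h)$.
\end{itemize}
Fillers occupy all remaining positions among $1,\ldots,n$, including $1$ and $n$, and $\varnothing$ is last. Non-filler positions in different clusters are at least $3M$ apart.

The true ranking is
\begin{equation*}
g_{1},\ \text{tokens},\ g_{2},\ g_{3},\ \text{fillers},\ b_{3},\ b_{2},\ \text{partners},\ b_{1},\ \varnothing.
\end{equation*}
Tokens are ordered by increasing chain number, and by their order within each chain. Fillers are ordered as in $s$. Partners $h^{\prime}$ are ordered by increasing $e(h)-\tau(h)$, with ties broken arbitrarily. The construction has polynomial size.

\textbf{Step 3: A valid labeling gives a dominating report.} Let $\sigma$ be valid. Define $p$ by keeping the fillers and $\varnothing$ in place and rearranging each cluster as follows. In the first cluster, put $g_{1},b_{3},b_{2}$ at offsets $0,M,2M$. In the last, put $g_{2},g_{3},b_{1}$ at these offsets. In the others, put each token $h$ at offset $\sigma(h)$ and its partner at offset $e(h)$. Along the true ranking, the values of $\Delta$ are
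\begin{equation*}
2M,\quad e(h)-\sigma(h),\quad M,\ M,\quad 0,\quad -M,\ -M,\quad \tau(h)-e(h),\quad -2M.
\end{equation*}
By (\ref{shift}) and validity, the token values lie in $[M,2M]$ and are nonincreasing within and across chains. The partner values lie in $[-2M,-M]$ and are nonincreasing by construction. Thus $\Delta$ is monotone, and $s$ is dominated by Claim 4.

\textbf{Step 4: A dominating report gives a valid labeling.} Suppose that $s$ is dominated, and take $p$ as in Claim 4. The best filler is in position $1$ of $s$, so it has $\Delta\leq 0$. The worst filler is in position $n$, so it has $\Delta\geq 0$. By monotonicity, all fillers have $\Delta=0$. Hence the other non-null types are permuted among their own positions, and those better than the fillers have $\Delta\geq 0$.

Since $\Delta$ is monotone, is not identically zero, and sums to zero, $\Delta(g_{1})>0>\Delta(b_{1})$. So $g_{1}$ takes the position of $b_{2}$ or $b_{3}$, which gives $\Delta(g_{1})\leq 2M$. Likewise, $b_{1}$ takes the position of $g_{2}$ or $g_{3}$. One of these two types therefore moves, and monotonicity gives $\Delta(g_{2})>0$. The nearest earlier non-filler position is $M$ places from $g_{2}$, so $\Delta(g_{2})\geq M$.

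It follows that $M\leq\Delta(h)\leq 2M$ for every token $h$. Other token positions in its cluster are less than $M$ away, and other clusters are at least $3M$ away. So $h$ takes the position of a partner in its own cluster. Let $\sigma(h)$ be the offset of this position. Then $\sigma$ is a labeling and $\Delta(h)=e(h)-\sigma(h)$. By (\ref{shift}) and monotonicity, $\sigma+\varepsilon$ is nondecreasing along each chain, so $\sigma$ is valid.

By Claim 5, $s$ is dominated if and only if the formula is satisfiable.

\end{document}
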